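# Quantified Linear Programs with Polyhedral Uncertainty Set: The Smallest Exact Scenario Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantified Linear Programs (QLPs) are multistage robust linear programs with continuous recourse and an uncertain right-hand side. If the uncertainty set is a box, only its vertices matter, and they yield a deterministic equivalent program. If it is a polytope that couples the stages, the vertices need not suffice.

We determine what replaces them. Every polytope has a finite set of *extreme scenarios* that is exact for all constraint systems and is contained in every other closed set with this property. For $m$ inequalities and $T$ stages with at most $d$ uncertain parameters each, there are at most $m^{(d+1)^T}$ extreme scenarios. For $d\ge10$ and large $m$ there can be $\frac13m^{\lfloor d/5\rfloor^T/2}$. The doubly exponential growth persists when the scenarios are tailored to the instance: a program with $O(T)$ variables and constraints can need $\frac13 2^{2^T}$ scenarios to describe its feasible first-stage decisions. With $O(T)$ uncertain parameters and $2^{O(T)}$ constraints, every linear or semidefinite extended formulation of these decisions can require size $2^{2^{\Omega(T)}}$.

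## 1 Introduction

In multistage robust optimization, decisions alternate with observations of uncertain data, and the constraints must hold however the data turn out. A quantified program describes this as a game. An existential player makes the decisions and a universal player supplies the data. The basic tool for solving such a game exactly is the deterministic equivalent program (DEP), which contains one copy of the constraints for each relevant scenario.

Hartisch, Ederer, Lorenz and Wolf [9] confined the universal player of a quantified integer program to a polytope. They then transformed the game back into one over a box, in part to gain access to the DEP. Their transformation depends on integrality. Demands, inflows and delays are often continuous, and then there are infinitely many scenarios. Which of them does the DEP have to contain?

If all data are revealed at once, or if the uncertainty set is a product over the stages, the vertices suffice. For a polytope that couples the stages they can fail. A universal player who may only use vertices gives away her later moves with her earlier ones, and her best first move need not belong to any vertex.

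We answer the question for all polytopes. Throughout, the coefficient matrix is certain, the variables are bounded and continuous, and the uncertainty set does not depend on the decisions.

- We define the *extreme scenarios* of a compact convex set. A closed subset can replace the set in every QLP if and only if it contains them (Theorem 1). This is a multistage form of the classical theorems of Minkowski and Milman on extreme points.
- A polytope with $m$ inequalities and blocks of sizes $n_1,\dots,n_T$ has at most $m^{(n_1+1)\cdots(n_T+1)-1}$ extreme scenarios. They can be computed from the polytope alone (Theorem 2).
- Growth of this type is necessary, even if the scenarios only have to give the correct first-stage decisions for one small instance (Theorem 3).
- No linear or semidefinite description of the first-stage decisions avoids a doubly exponential dependence on the number of uncertain parameters, if it is to be polynomial in the size of the constraint system (Theorem 4).

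None of these four theorems uses a complexity assumption.

## 2 Previous and Related Work

QLPs over a box are due to Subramani [18]. Lorenz and Wolf [14] solve their optimization version by decomposition over the tree of vertex scenarios. In robust optimization the model appears as the adjustable robust counterpart of Ben-Tal et al. [2]. Georghiou, Tsoukalas and Wiesemann [7] give an exact method based on extreme points for uncertainty sets that are products over the stages. The solver of Hartisch and Lorenz [10] handles coupled stages when the uncertainty is discrete. Poss et al. [16] classify the complexity of static and two-stage problems.

Quantifier elimination also applies to coupled continuous uncertainty; see Weispfenning [19] for linear formulas and Zhen, den Hertog and Sim [22] for robust programs. It processes the constraints of the existential player, so its output depends on them. Forcier, Gaubert and Leclère [6] obtain exact finite scenario trees for stochastic programs with random costs. Their trees also depend on the constraints. We are not aware of an earlier characterization of the exact scenario sets of a coupled polytope, or of bounds on their size.

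Several of our tools are known. The elimination in Sect. 4 is a linear form of cylindrical decomposition [4], applied to the uncertainty set alone. Checking a long chain by letting an opponent select a subchain goes back to Stockmeyer and Meyer [17]. Brown and Davenport [3] combined this device with the tent map to prove doubly exponential bounds for quantifier elimination. Their formulas contain disjunctions, whereas each of our players has only a system of linear inequalities. The approximation of a parabola by iterated sawtooth maps comes from Yarotsky [21], and Beach, Hildebrand and Huchette [1] used it in optimization.

**Definition 1 (QLP with Polyhedral Uncertainty Set).** *Let $u=(u^1,\dots,u^T)\in\mathbb R^n$ be universal variables in blocks of sizes $n_1,\dots,n_T\ge1$. Let $x=(x^0,\dots,x^T)$ be existential variables in possibly empty blocks. An existential system $\mathcal E$ consists of rational inequalities $Ax+Bu\le b$ and finite rational bounds on $x$. Let $U\subseteq\mathbb R^n$ be a nonempty polytope given by $m$ rational inequalities, bounds included. The QLP $(\mathcal E,U)$ is*

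$$\exists x^0\ \forall u^1\ \exists x^1\cdots\forall u^T\ \exists x^T:\quad u\in U\ \Rightarrow\ Ax+Bu\le b .$$

The points of $U$ are *scenarios*, and $u^{\le t}=(u^1,\dots,u^t)$ is the *prefix* of length $t$. As in [9], a universal move is legal if the resulting prefix extends to a scenario. We also adopt the convention that the existential player is "he" and the universal player "she".

**Definition 2 (Strategy).** *Let $\emptyset\ne S\subseteq U$. A map on $S$ whose values are divided into blocks is nonanticipative if block $t$ of its value at $u$ depends only on $u^{\le t}$. A strategy on $S$ is a nonanticipative map $u\mapsto x(u)$ that respects the bounds. It is winning if $Ax(u)+Bu\le b$ for all $u\in S$. The first-stage set $X(\mathcal E,S)$ consists of the first moves $x^0$ of winning strategies on $S$.*

For finite $S$ the winning strategies are the solutions of a linear system, with one copy of $x^t$ for each prefix of length $t$. This system is the DEP on $S$. A worst-case linear objective can be included through a first-stage variable that bounds it. Hence the first-stage set determines the optimal value and the optimal first moves, also when some first-stage variables must be integer.

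## 3 Extreme Points with Regard to the Order of Play

The block sizes $n_1,\dots,n_T$ are regarded as part of $U$. The definitions in this section apply to every nonempty compact convex set $U$.

**Definition 3 (Exact Scenario Set).** *A nonempty set $S\subseteq U$ is exact if $X(\mathcal E,S)=X(\mathcal E,U)$ for every existential system $\mathcal E$.*

The inclusion $X(\mathcal E,U)\subseteq X(\mathcal E,S)$ always holds, because strategies can be restricted.

An ordinary extreme point cannot be moved in two opposite directions within $U$. We ask the same of a finite family of scenarios, and require that common prefixes move together.

**Definition 4 (Extreme Scenario).** *A perturbation of a finite set $F\subseteq U$ is a nonanticipative map $\delta:F\to\mathbb R^n$ with $u\pm\delta(u)\in U$ for all $u\in F$. The set $F$ is rigid if its only perturbation is zero. A scenario is extreme if it belongs to a rigid set. The set of extreme scenarios is denoted by $\operatorname{Ext}(U)$.*

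Let $\mathcal N(F,S)$ be the set of nonanticipative maps from $F$ to $S$. For finite $F$, the set $\mathcal N(F,U)$ is compact, convex and finite-dimensional. The set $F$ is rigid exactly when the identity map is an extreme point of $\mathcal N(F,U)$.

Every extreme point of $U$ forms a rigid singleton and is therefore an extreme scenario. In two familiar cases the extreme scenarios are easy to locate.

**Proposition 1.** *Let $U$ be a polytope.*

*(a) If $U=U^1\times\dots\times U^T$ with $U^t\subseteq\mathbb R^{n_t}$, then $\operatorname{Ext}(U)$ is the vertex set of $U$.*

*(b) If every inequality of $U$ bounds a sum of consecutive universal variables from above or below by an integer, then $\operatorname{Ext}(U)\subseteq\mathbb Z^n$.*

*Proof.* (a) Suppose $v\in F$ and $v^t$ is not a vertex of $U^t$. Move block $t$ of all $u\in F$ with $u^t=v^t$ along a segment of $U^t$ centered at $v^t$. This is a nonzero perturbation.

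(b) We use systematic sampling [15]. Let $s_j$ be the sum of the first $j$ coordinates of $u$, and for $\tau\in[0,1)$ put

$$\pi_\tau(u)_j=\lfloor s_j+\tau\rfloor-\lfloor s_{j-1}+\tau\rfloor .$$

This map is nonanticipative and rounds each consecutive sum up or down. So it maps $U$ into $U\cap\mathbb Z^n$. Its average over $\tau$ is the identity. On a finite set $F$ only finitely many maps $\pi_\tau$ occur. If $F$ is rigid, one of them must be the identity. ∎

## 4 The Reduction to the Extreme Scenarios

We first show that the extreme scenarios are sufficient and that none of them can be spared.

**Theorem 1.** *Let $U$ be nonempty, compact and convex. Then $\operatorname{Ext}(U)$ is exact. A nonempty closed set $S\subseteq U$ is exact if and only if it contains $\operatorname{Ext}(U)$.*

*Proof.* **Sufficiency.** Let $x^0$ respect its bounds, with $x^0\notin X(\mathcal E,U)$. The strategies on $U$ with first move $x^0$ form a product of compact boxes indexed by prefixes. Each scenario imposes a closed condition on this product. By Tychonoff's theorem there is a finite set $F\subseteq U$ with $x^0\notin X(\mathcal E,F)$.

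Call $\pi\in\mathcal N(F,U)$ *harmless* if some strategy on $F$ with first move $x^0$ satisfies

$$Ax(v)+B\pi(v)\le b\qquad\text{for all }v\in F .$$

The harmless maps form a convex set that does not contain the identity. Since $\mathcal N(F,U)$ is the convex hull of its extreme points, some extreme point $\pi$ is not harmless.

Compositions of nonanticipative maps are nonanticipative. So if $\delta$ is a perturbation of $\pi(F)$, then $\pi\pm\delta\circ\pi\in\mathcal N(F,U)$, which forces $\delta=0$. Thus $\pi(F)$ is rigid and lies in $\operatorname{Ext}(U)$. If $x$ were a winning strategy on $\pi(F)$ with first move $x^0$, then $x\circ\pi$ would show that $\pi$ is harmless. Hence $x^0\notin X(\mathcal E,\operatorname{Ext}(U))$. It follows that $\operatorname{Ext}(U)$ and all its supersets in $U$ are exact.

**Necessity.** Let $S$ be closed, and let $F$ be a rigid set with $F\not\subseteq S$. The identity is an extreme point of $\mathcal N(F,U)$ and does not belong to the compact subset $\mathcal N(F,S)$. Therefore it does not belong to the convex hull of that subset. By strict separation and compactness there are rational row vectors $c_v$ and a rational number $\gamma$ with

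$$\sum_{v\in F}c_v\pi(v)\ \le\ \gamma\ <\ \sum_{v\in F}c_vv\qquad\text{for all }\pi\in\mathcal N(F,S). \tag{1}$$

We turn (1) into an existential system. The prefixes of the scenarios in $F$ form a tree whose leaves are the elements of $F$. For each node $\nu$ of length $t\ge1$ introduce a variable $z_\nu$ in block $x^{t-1}$. For the root put $z_\emptyset=\gamma$. The constraints are

$$\sum_{\mu\text{ child of }\nu}z_\mu\le z_\nu\quad(\nu\text{ not a leaf}),\qquad c_vu\le z_v\quad(v\in F). \tag{2}$$

The existential player wins on $S$. Let $F_\nu$ be the set of scenarios in $F$ that begin with $\nu$. For $\nu$ of length $t$, he answers the prefix $u^{\le t-1}$ with

$$z_\nu=\max\Big\{\sum_{v\in F_\nu}c_v\pi(v)\ :\ \pi\in\mathcal N(F_\nu,S),\ \text{every }\pi(v)\text{ begins with }u^{\le t-1}\Big\}.$$

A constant map is admissible, so the maximum exists by compactness. These values are bounded, and we choose the bounds on $z$ to contain them. For a leaf $v$, the choice $\pi(v)=u$ gives $c_vu\le z_v$.

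Now let $\nu$ have length $t<T$. The maximizing maps for its children all have images beginning with $u^{\le t}$. Scenarios below different children have a longest common prefix of length $t$, so the union of these maps is nonanticipative. For $t\ge1$ the union is admissible in the definition of $z_\nu$, and for $t=0$ it is covered by (1). Thus (2) holds.

He does not win on $F$. Given a winning strategy, evaluate each $z_\nu$ at the parent prefix of $\nu$. The constraint at an inner node $\nu$ holds for these values, as one sees by taking any scenario in $F_\nu$. At a leaf we get $c_vv\le z_v$. Summing up the tree gives $\sum_vc_vv\le\gamma$, contrary to (1).

Hence $X(\mathcal E,S)\ne\emptyset=X(\mathcal E,U)$, and $S$ is not exact. ∎

Definition 4 allows rigid sets of any size, so it remains to be seen that a polytope has finitely many extreme scenarios. Write $U=\{u:h(u)\ge0\text{ for all }h\in H_T\}$, where $H_T$ consists of $m$ affine functions. We construct sets $H_t$ of affine functions of $u^{\le t}$ for $t=T-1,\dots,1$.

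For $h\in H_t$ let $\nabla_th$ be its vector of coefficients of $u^t$. A *circuit* is a minimal subset of $H_t$ whose vectors $\nabla_th$ are linearly dependent. It has at most $n_t+1$ elements, and its dependency is unique up to scaling. The corresponding combination of functions does not involve $u^t$. Let $H_{t-1}$ contain one such combination for each circuit. Then

$$|H_{t-1}|\le|H_t|^{\,n_t+1}. \tag{3}$$

Let $G$ be the set of all $u\in U$ such that, for every $t$, the vectors $\nabla_th$ with $h\in H_t$ and $h(u^{\le t})=0$ span $\mathbb R^{n_t}$. Put $P=\prod_{t=1}^T(n_t+1)$.

**Theorem 2.** *For a polytope $U$ we have $\operatorname{Ext}(U)\subseteq G$ and $|G|\le m^{P-1}$. The extreme scenarios are rational. They can be listed in time polynomial in $m^P$ and the encoding length of $U$.*

*Proof.* Let $F\subseteq U$ be finite and let $v\in F\setminus G$. We show that $F$ is not rigid. Choose $t$ at which the spanning condition fails for $v$.

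Put $\delta=0$ on the scenarios that do not begin with $v^{\le t}$. On the others put $\delta^s=0$ for $s<t$. Let $\delta^t$ be a fixed nonzero vector orthogonal to $\nabla_th$ for all $h\in H_t$ that vanish at $v^{\le t}$. We choose the later blocks so that the following holds for all $s\ge t$:

$$h\in H_s,\quad h(u^{\le s})=0\quad\Longrightarrow\quad h\big(u^{\le s}+\delta^{\le s}(u)\big)=0. \tag{4}$$

This is true for $s=t$. For $s>t$ fix a prefix $u^{\le s}$, and let $Z\subseteq H_s$ be the set of functions that vanish there. Condition (4) is the linear system

$$\nabla_sh\cdot\delta^s=-h\big(u^{\le s-1}+\delta^{\le s-1},\,u^s\big)\qquad(h\in Z).$$

It is solvable if every dependency among the vectors on the left annihilates the right-hand side. The dependencies are spanned by those of the circuits in $Z$. The combination belonging to such a circuit is a function in $H_{s-1}$ that vanishes at $u^{\le s-1}$. By induction it also vanishes at $u^{\le s-1}+\delta^{\le s-1}$. So a solution exists, and we fix one for each prefix.

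The resulting map $\delta$ is nonzero and nonanticipative. By (4) for $s=T$ it keeps every tight inequality of $U$ tight. A small positive multiple of it is therefore a perturbation of $F$. This proves $\operatorname{Ext}(U)\subseteq G$.

For $u\in G$, block $u^t$ is determined by $u^{\le t-1}$ and $n_t$ members of $H_t$. Hence $G$ is rational, and (3) gives

$$|G|\le\prod_t|H_t|^{n_t}\le m^{\sum_tn_t\prod_{s>t}(n_s+1)}=m^{P-1}.$$

After scaling $H_T$ to integer coefficients, we may take the coefficients in $H_{t-1}$ to be determinants of order at most $n_t+1$ in those of $H_t$. Their lengths are then polynomial in $P$ and the input length. So $G$ can be listed within the stated time.

To extract $\operatorname{Ext}(U)$, start with $S=G$. The nonanticipative maps $\delta$ on $S$ that keep all tight inequalities tight are the solutions of a homogeneous linear system. While there is a nonzero solution, delete all $u$ with $\delta(u)\ne0$ from $S$. Such a solution vanishes on every rigid subset, so no extreme scenario is ever deleted. After at most $|G|$ rounds $S$ is rigid, and then $S=\operatorname{Ext}(U)$. ∎

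**Corollary 1.** *Every QLP with polyhedral uncertainty set has an exact DEP with at most $m^{P-1}$ copies of its existential system. It can be solved in time polynomial in $m^P$ and its encoding length.*

The DEP only prescribes moves for extreme scenarios. One interpolation rule extends its solutions to all of $U$.

**Corollary 2.** *For every polytope $U$ there are functions $\omega_v:U\to[0,1]$, $v\in\operatorname{Ext}(U)$, with the following property. For every existential system and every winning strategy $x$ on $\operatorname{Ext}(U)$, the map $u\mapsto\sum_v\omega_v(u)x(v)$ is a winning strategy on $U$ with the same first move.*

*Proof.* For each prefix $\nu$ of length $t$ of an extreme scenario, introduce a variable $\omega_\nu\in[0,1]$ in block $x^t$. Require that $\omega_\emptyset=1$, that each inner node carries the total weight of its children, and that $\sum_v\omega_vv=u$, where $v$ ranges over the leaves.

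On $\operatorname{Ext}(U)$ the existential player wins by putting weight one on the observed prefix. By Theorem 1 he has a winning strategy $\omega$ on $U$. Block $t$ of $\sum_v\omega_v(u)x(v)$ equals $\sum_\nu\omega_\nu(u)x^t(\nu)$, summed over the prefixes of length $t$. Thus the map is nonanticipative. It satisfies the bounds and constraints by convexity. ∎

## 5 The Size of the Deterministic Equivalent

We now construct a polytope in which the universal player has very many indispensable first moves. She claims to know a long chain of steps whose gains add up to the value of a parabola. Each block reveals a finer part of that chain.

Fix integers $q,r\ge2$ and $T\ge1$, and put

$$N=q^T,\qquad\varepsilon=r^{-N},\qquad p(z)=z(1-z).$$

Let $f(z)$ be the distance from $rz$ to the nearest even integer, and let

$$Q=\operatorname{conv}\big\{\big(j/r,\ j\bmod2,\ p(j/r)\big):j=0,\dots,r\big\}\subseteq\mathbb R^3 .$$

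A *state* is a point $c=(y,w)\in[0,1]^2$. A *step* from $c=(y,w)$ to $c'=(y',w')$ with *gain* $g$ is a triple $(c,c',g)$ such that

$$r^2w'=w,\qquad(y,\ r^2y',\ g)\in wQ .$$

Gains are nonnegative. Since $Q$ has dimension at most three and at most $r+1$ vertices, the steps form a polytope described by $O(r)$ inequalities.

Define $\Psi(y,w)=w\,p(y/w)$ if $y<w$, and $\Psi(y,w)=0$ otherwise. This function is continuous and takes values in $[0,\frac14]$. For $y<w$ its partial derivatives are $1-2y/w$ and $(y/w)^2$. Hence

$$|\Psi(c)-\Psi(c')|\le2\|c-c'\|_\infty . \tag{5}$$

**Lemma 1.** *(a) Every step satisfies $g\le\Psi(c)-\Psi(c')$.*

*(b) For every $a\in[0,1]$ there is a chain of $N$ consecutive steps from $(a,1)$ whose total gain lies in $[p(a)-\varepsilon^2/4,\ p(a)]$. If $a$ is a multiple of $\varepsilon$, the total gain is $p(a)$.*

*Proof.* A point of $Q$ has the form $(z,z',\gamma)=\mathbb E\,(J/r,\ J\bmod2,\ p(J/r))$ for a random integer $J\in\{0,\dots,r\}$. Then

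$$p(z)-\gamma=r^{-2}\operatorname{Var}J\ \ge\ r^{-2}\operatorname{Var}(J\bmod2)=r^{-2}p(z'),$$

because taking parities does not increase distances between integers. Multiplying by $w$ gives (a).

If $J$ is supported on two consecutive integers, then equality holds and $z'=f(z)$. Therefore the states $c_i=r^{-2i}(f^i(a),1)$ are joined by steps with gains $\Psi(c_{i-1})-\Psi(c_i)$. The total gain is $p(a)-\varepsilon^2p(f^N(a))$. If $a$ is a multiple of $\varepsilon$, then $f^N(a)\in\{0,1\}$. ∎

The polytope $U_{q,r,T}$ has the following variables. Block $t$ contains states $c^t_0,\dots,c^t_q$. For $t\ge2$ it also contains a *selector* $\lambda^t\in\mathbb R^q_{\ge0}$ with $\sum_i\lambda^t_i=1$. The last block contains gains $g_1,\dots,g_q$ as well. The second coordinate of $c^1_0$ is fixed to one, and we write $c^1_0=(a,1)$. For $i=1,\dots,q$ the constraints are

$$\|c^t_0-c^{t-1}_{i-1}\|_\infty\le1-\lambda^t_i,\qquad\|c^t_q-c^{t-1}_i\|_\infty\le1-\lambda^t_i\qquad(t\ge2), \tag{6}$$

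$$(c^T_{i-1},c^T_i,g_i)\ \text{is a step}. \tag{7}$$

Each block has at most $4q+2\le5q$ variables, and there are $O(q(T+r))$ inequalities.

The existential player has to cover her gains with budgets $\beta^t_1,\dots,\beta^t_q\in[-1,1]$, which belong to block $x^t$. For $i=1,\dots,q$ he must satisfy

$$\sum_{j=1}^q\beta^t_j\le\beta^{t-1}_i+4(1-\lambda^t_i)\quad(t\ge2),\qquad g_i\le\beta^T_i . \tag{8}$$

His initial budget is $\beta=\sum_j\beta^1_j$.

**Lemma 2.** *(a) Some strategy satisfies (8) and $\beta\le p(a)$ on all of $U_{q,r,T}$.*

*(b) For every multiple $a\in[0,1]$ of $\varepsilon$ there is a legal first universal move with this value of $a$, after which every strategy satisfying (8) on $U_{q,r,T}$ has $\beta\ge p(a)$.*

*Proof.* (a) Put $\beta^t_i=\Psi(c^t_{i-1})-\Psi(c^t_i)$. The sum over $i$ telescopes. So (5) and (6) give the first inequality in (8), and Lemma 1(a) gives the second. Moreover $\beta=p(a)-\Psi(c^1_q)\le p(a)$.

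(b) Take the chain of Lemma 1(b). Each word $(i_2,\dots,i_T)\in\{1,\dots,q\}^{T-1}$ defines a scenario as follows. In block 1 the current segment is the whole chain. In block $t\ge2$ it is the $i_t$-th of the $q$ equal parts of the previous segment, and $\lambda^t$ is the $i_t$-th unit vector. The states of a block are the endpoints of the $q$ parts of its segment. In block $T$ these parts are single steps, and $g_1,\dots,g_q$ are their gains.

These *test scenarios* satisfy (6) and (7) and share their first block. On them, $\beta^t_i$ depends only on $i_2,\dots,i_t$. Backward induction in (8) shows that $\beta^t_i$ is at least the total gain of the $i$-th part of the current segment. Hence $\beta\ge p(a)$. ∎

To make all these first moves matter in one instance, we let the existential player earn gains along a chain of his own. He gets first-stage variables $\xi\in[0,1]$ and $\theta\in[-1,1]$. In block $x^t$, $t\ge1$, he also chooses points $e^t_0,\dots,e^t_q\in[0,1]^3$, each consisting of a state and an accumulated gain.

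These points must satisfy (6) with $e$ in place of $c$, using her selectors. In block $T$, consecutive states must form a step whose gain is the increase in accumulated gain. Let $\eta$ be the third coordinate of $e^1_q$. We add

$$e^1_0=\Big(\frac{a+\xi}2,\ 1,\ 0\Big),\qquad\beta-2\eta\le\theta . \tag{9}$$

Together with (8), these constraints form the existential system $\mathcal E_1$.

**Theorem 3.** *For $q,r\ge2$ and $T\ge1$, the QLP $(\mathcal E_1,U_{q,r,T})$ has $T$ universal blocks of size at most $5q$, a total of $O(qT)$ variables and $O(q(T+r))$ inequalities. Every $S\subseteq U_{q,r,T}$ with $X(\mathcal E_1,S)=X(\mathcal E_1,U_{q,r,T})$ satisfies*

$$|S|>\tfrac13\,r^{q^T}.$$

*For $r=2$, all coefficients come from a fixed finite set.*

*Proof.* The sizes and coefficients can be read from the construction.

First, for any $\xi$ the existential player can meet the constraints on the points $e^t_i$ in every scenario with

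$$\eta\ge p\Big(\frac{a+\xi}2\Big)-\frac{\varepsilon^2}4 .$$

He starts with the chain of Lemma 1(b) for $(a+\xi)/2$, together with its accumulated gains. In each block he announces the endpoints of the $q$ equal parts of his current chain. On seeing the next selector, he replaces the chain by the average of its parts, weighted by that selector. This is again a chain, since the steps form a convex set. All coordinates lie in $[0,1]$, so the new endpoints are within $1-\lambda^t_i$ of those of part $i$.

Combining this with Lemma 2(a), he can guarantee

$$\beta-2\eta\ \le\ p(a)-2p\Big(\frac{a+\xi}2\Big)+\frac{\varepsilon^2}2\ =\ -p(\xi)-\frac{(a-\xi)^2}2+\frac{\varepsilon^2}2 . \tag{10}$$

Now let $\xi$ be a multiple of $\varepsilon$, and consider a winning strategy on $U_{q,r,T}$ with first move $(\xi,\theta)$. Play it against the test scenarios for $a=\xi$. Lemma 2(b) gives $\beta\ge p(\xi)$. The selectors are unit vectors, so his last-block steps in these scenarios join into one chain from $e^1_0$ to $e^1_q$. Lemma 1(a) then gives $\eta\le p(\xi)$. By (9) we obtain $\theta\ge-p(\xi)$.

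Suppose that all scenarios of $S$ had $|a-\xi|\ge3\varepsilon/2$. By (10), the first move $(\xi,\,-p(\xi)-\varepsilon^2/2)$ would win on $S$, although it does not win on $U_{q,r,T}$. So each of the $r^N+1$ multiples $\xi$ has a scenario in $S$ with $|a-\xi|<3\varepsilon/2$. One scenario serves at most three of them. ∎

For $q=r=2$ this is a program with $O(T)$ variables and constraints that needs more than $\frac132^{2^T}$ scenarios. Varying $q$ and $r$ shows that Theorem 2 has the right form in all its parameters.

**Corollary 3.** *There is a constant $C$ such that the following holds for $d\ge10$, $T\ge1$ and $m\ge C(dT)^2$. Among polytopes with at most $m$ inequalities and $T$ blocks of size at most $d$, the largest number of extreme scenarios lies between*

$$\tfrac13\,m^{\lfloor d/5\rfloor^T/2}\qquad\text{and}\qquad m^{(d+1)^T}.$$

*Proof.* The upper bound is Theorem 2. For the lower bound take $q=\lfloor d/5\rfloor$ and $r=\lceil\sqrt m\,\rceil$. Then $U_{q,r,T}$ has $O(dT\sqrt m)$ inequalities, which is at most $m$ if $C$ is large. By Theorem 1, Theorem 3 applies to $S=\operatorname{Ext}(U_{q,r,T})$. ∎

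A deterministic equivalent need not be built from scenarios. More generally, a *linear extended formulation* of size $k$ writes a set as an affine image of a polyhedron with $k$ inequalities. A *semidefinite extended formulation* of size $k$ uses an affine section of the cone of positive semidefinite $k\times k$ matrices instead. To bound these, we force the existential player to decode the bits of $a$.

Let $r=2$, $T\ge2$ and $D=\lfloor(N-1)/2\rfloor$. Now $f(z)=\min\{2z,2-2z\}$ and $4p(z)=f(z)+p(f(z))$. Hence

$$p(a)\le4^{-N}+\sum_{i=1}^{N-1}4^{-i}f^i(a),\qquad\text{with equality if }f^{N-1}(a)=\tfrac12 . \tag{11}$$

The system $\mathcal E_2$ has first-stage variables $M\in[-1,1]^{D\times D}$ and $\theta\in[0,1]$. It contains the budgets with their constraints (8). Block $x^1$ also contains $z_0,\dots,z_{N-1}\in[0,1]$ and $Y\in[-1,1]^{D\times D}$. We abbreviate

$$s^0_i=2z_{i-1}-z_i,\qquad s^1_i=2-2z_{i-1}-z_i,\qquad\sigma^\alpha_j=s^\alpha_{2j-1}+s^0_{2j}.$$

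For $1\le i<N$, $1\le j,k\le D$ and $\alpha,\alpha'\in\{0,1\}$, the remaining constraints are

$$z_0=a,\qquad s^\alpha_i\ge0,\qquad\beta\le4^{-N}+\sum_{l=1}^{N-1}4^{-l}z_l, \tag{12}$$

$$Y_{jk}\ge\alpha\alpha'M_{jk}-4\big(\sigma^\alpha_j+\sigma^{\alpha'}_k\big),\qquad\sum_{j,k}Y_{jk}\le\theta . \tag{13}$$

We use two published results.

- The least size of a linear extended formulation of a polytope of positive dimension is the nonnegative rank of its slack matrix [20]. For semidefinite formulations it is the positive semidefinite rank [5, 8]. Adding rows for further valid inequalities, or columns for further points of the polytope, changes neither rank.
- The correlation polytope $\operatorname{COR}(D)=\operatorname{conv}\{vv^\top:v\in\{0,1\}^D\}$ needs linear formulations of size at least $1.5^D$ [12] and semidefinite formulations of size $2^{\Omega(D^{2/13})}$ [13].

**Theorem 4.** *Let $q,T\ge2$ and $N=q^T$. The polytope $U_{q,2,T}$ has $O(qT)$ variables and inequalities. The system $\mathcal E_2$ has $O(N^2)$ variables and inequalities, with coefficients of $O(N)$ bits. The first-stage set is*

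$$X=\big\{(M,\theta)\in[-1,1]^{D\times D}\times[0,1]\ :\ v^\top Mv\le\theta\ \text{ for all }v\in\{0,1\}^D\big\}.$$

*Every linear extended formulation of $X$ has size at least $1.5^{\lfloor(N-1)/2\rfloor}$. Every semidefinite one has size $2^{\Omega(N^{2/13})}$.*

*Proof.* Let $(M,\theta)\in X$. The existential player uses the budgets of Lemma 2(a) and sets $z_i=f^i(a)$. By (11) this satisfies (12). With $z=z_{2j-1}$ we have

$$\sigma^0_j+\sigma^1_j=2-2z+2\max\{0,4z-2\}\ge1 .$$

He chooses $v_j\in\{0,1\}$ with $\sigma_j^{1-v_j}\ge\frac12$ and sets $Y_{jk}=v_jv_kM_{jk}$. For $(\alpha,\alpha')=(v_j,v_k)$ the first inequality in (13) holds because $\sigma\ge0$. For any other pair its right-hand side is at most $-1$. The second inequality is $v^\top Mv\le\theta$. So he wins.

Conversely, let $(M,\theta)$ be the first move of a winning strategy, and let $v\in\{0,1\}^D$. Put $z^*_{N-1}=\frac12$. Going backwards, put $z^*_{i-1}=1-z^*_i/2$ if $i=2j-1$ for some $j\le D$ with $v_j=1$, and $z^*_{i-1}=z^*_i/2$ otherwise. Then $a=z^*_0$ is a multiple of $2^{-N}$, we have $z^*_i=f^i(a)$, and all $\sigma^{v_j}_j$ vanish at $z^*$.

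The universal player makes the first move of Lemma 2(b) for this $a$. By (11) and (12), his answer satisfies

$$\sum_{i=1}^{N-1}4^{-i}z_i\ \ge\ \sum_{i=1}^{N-1}4^{-i}z^*_i . \tag{14}$$

We claim that $z=z^*$. By (12) we have $z_i\le f(z_{i-1})$ for all $i$. If some inequality is strict, take the last such $i$. Raise $z_i$ by $\Delta>0$ to $f(z_{i-1})$, and recompute the later entries by iterating $f$. Entry $i+l$ changes by at most $2^l\Delta$. So the weighted sum grows by at least

$$4^{-i}\Delta\Big(1-\sum_{l=1}^{N-1-i}2^{-l}\Big)>0 .$$

Repeating this leads to $z^*$ and contradicts (14). Thus $z=z^*$. Now (13) gives $Y_{jk}\ge v_jv_kM_{jk}$, and hence $v^\top Mv\le\theta$.

It remains to bound the formulations. Every valid inequality $\langle M,\cdot\rangle\le\theta$ of $\operatorname{COR}(D)$ has $\theta\ge0$, so a positive multiple of $(M,\theta)$ is a point of $X$. Every vertex $vv^\top$ gives a valid inequality of $X$. In both readings the slack is $\theta-v^\top Mv$. Up to positive scaling and transposition, the slack matrix of $\operatorname{COR}(D)$ is therefore a matrix of slacks of points of $X$ in valid inequalities of $X$. The two cited results give the bounds. ∎

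**Corollary 4.** *(a) Suppose a QLP over a box has $n'$ universal variables and $k$ inequalities, bounds included, and its first-stage set projects onto $X$. Then $2^{n'}k\ge1.5^D$. If $k$ is polynomial in $N$, it needs $\Omega(q^T)$ universal variables in place of the original $O(qT)$.*

*(b) Unless the Exponential Time Hypothesis fails, no algorithm decides QLPs with polyhedral uncertainty set, $n$ universal variables and encoding length $L$ in time $2^{2^{o(n)}}L^{O(1)}$.*

*Proof.* (a) By Proposition 1(a) and Theorem 1, the DEP on the vertices of the box is a linear extended formulation of $X$ of size at most $2^{n'}k$.

(b) Let $q=2$. After padding with isolated vertices, which increases its order by at most a constant factor, a given graph has $D$ vertices. Let $W$ be its adjacency matrix and $0\le\kappa\le D$. The point $((I-W)/D,\ \kappa/D)$ lies in $X$ exactly when the independence number is at most $\kappa$. Fixing the first move to this point gives a QLP with $n=O(\log D)$ and $L=D^{O(1)}$. The assumed algorithm would solve Independent Set in time $2^{o(D)}$, which the hypothesis excludes [11]. ∎

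## 6 Example

Three demands are revealed one after another, so $T=3$ and $n_1=n_2=n_3=1$. They lie in the tetrahedron

$$U=\{u:\ u_3\ge0,\quad u_1+u_3\le1,\quad u_2+u_3\le1,\quad u_1+u_2+u_3\ge1\}.$$

Its vertices are $(0,0,1)$, $(0,1,0)$, $(1,0,0)$ and $(1,1,0)$. These are also its only integer points. After seeing $u_1$ and $u_2$, the existential player orders an amount $x\in[0,1]$. He wants to minimize the worst case of $|x-u_3|$.

On the vertices, the first two demands determine the third, so the DEP on the vertices has value $0$. On $U$, the legal range of $u_3$ has length

$$\min\{u_1,\ u_2,\ 1-u_1,\ 1-u_2\}.$$

The true value is therefore $\frac14$. The universal player attains it only by opening with $u_1=\frac12$, a value that occurs in no vertex.

The procedure of Sect. 4 finds this move from $U$ alone. Up to signs,

$$H_2=\{u_1,\ 1-u_1,\ u_2,\ 1-u_2,\ u_1-u_2,\ 1-u_1-u_2\}.$$

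The nonconstant functions in $H_1$ have the zeros $0$, $\frac12$ and $1$. So $G$ consists of the four vertices and the points

$$\big(\tfrac12,\tfrac12,0\big),\qquad\big(\tfrac12,\tfrac12,\tfrac12\big),\qquad\big(\tfrac12,0,\tfrac12\big),\qquad\big(\tfrac12,1,0\big).$$

These four points form a rigid set. The first two share the components $\delta_1,\delta_2$ of any perturbation. Their tight inequalities force $\delta_1+\delta_2=0$ and $\delta_1=\delta_2$, so both components vanish. All four points share $\delta_1$, and their tight inequalities then force the remaining components to vanish. Hence $\operatorname{Ext}(U)=G$. These eight scenarios suffice for every existential system over $U$, and every closed exact set contains all eight.

The order of play matters. If the demands are revealed in the order $u_1,u_3,u_2$, every inequality bounds a consecutive sum. By Proposition 1(b), the four vertices are then exact.

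## 7 Conclusion

We determined which scenarios a deterministic equivalent needs when a polytope couples the moves of the universal player. The extreme scenarios depend only on the polytope and the order of play. They are finite in number and form the smallest closed exact set. In the worst case their number is doubly exponential in the number of stages. Other linear or semidefinite formulations cannot in general avoid a doubly exponential dependence on the number of uncertain parameters.

The size bounds concern the whole first-stage set. They do not exclude that fewer scenarios certify the optimal value for one objective. Also, the existential system in Theorem 4 grows exponentially with $T$, so a bound that is doubly exponential in the total number of variables is proved here only for scenario-based formulations. Finally, the matrix in the example is totally unimodular, and yet there are fractional extreme scenarios. We leave open which matrices give only integer extreme scenarios for all integer right-hand sides.
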